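# Sharp Dimension Dependence for Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steepest descent with respect to an arbitrary norm on $\mathbb R^d$, a family of methods which includes greedy coordinate descent, gradient boosting and sign descent. On a smooth convex function, Euclidean gradient descent has error $O(R^2/T)$ after $T$ steps, where $R$ is the initial distance to a minimizer. For other norms, the classical bound has the radius of the initial sublevel set in place of $R$, and this radius can be arbitrarily larger, even in the plane. We prove that $R$ suffices for every norm, with a constant depending only on $d$, and that the iterates converge along a path of finite length. The constant is $\exp\exp\exp(O(d))$, and we construct worst-case functions which show that this triply exponential growth is necessary for the $\ell_1$ and $\ell_\infty$ norms. As a consequence, AdaBoost attains the rate conjectured by Mukherjee, Rudin and Schapire, up to a factor depending only on the number of examples.

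## 1 Introduction

Steepest descent minimizes a function by repeatedly moving in the direction in which it decreases fastest, as measured in a given norm.

Several standard learning algorithms have this form. The $\ell_1$ norm gives greedy (Gauss–Southwell) coordinate descent [17], which is gradient boosting [9] when the coordinates are the weights of base learners. The $\ell_\infty$ norm gives sign descent and the spectral norm gives spectral descent, which underlie several optimizers for neural networks [4]. In this paper we ask whether these methods obey the most basic guarantee for gradient descent, a rate of $1/T$ in terms of the initial distance to a solution.

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $f$ be convex and $L$-smooth, i.e., $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Steepest descent with step size $0<h\le 1/L$ is the iteration

$$
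g_t=\nabla f(x_t),\qquad v_t\in\operatorname*{arg\,max}_{\|v\|\le1}\langle g_t,v\rangle,\qquad x_{t+1}=x_t-h\|g_t\|_*v_t. \tag{1}
$$

For the Euclidean norm, the distance from $x_t$ to a minimizer $x^*$ never increases, and one obtains

$$
f(x_T)-f(x^*)\le K\,\frac{\|x_0-x^*\|^2}{hT} \tag{2}
$$

with $K=1/2$. For other norms the distance can increase, and the classical estimate [2, 11, 16] is

$$
f(x_T)-f(x^*)\le \frac{2\mathcal R^2}{hT},\qquad \mathcal R=\sup_{f(x)\le f(x_0)}\operatorname{dist}(x,\operatorname{arg\,min} f). \tag{3}
$$

The radius $\mathcal R$ hides a condition number. For $f(a,b)=(a^2+\epsilon^2b^2)/2$, started at $(1,0)$, the initial $\ell_1$ distance is $1$ while $\mathcal R\ge1/\epsilon$. The equivalence of norms on $\mathbb R^d$ does not reduce the problem to the Euclidean case, since changing the norm changes the iterates.

The question has been studied most closely for boosting. Mukherjee, Rudin and Schapire [15] proved that AdaBoost comes within $\epsilon$ of the loss of any combination of $\ell_1$ norm $B$ after $13B^6\epsilon^{-5}$ rounds. They conjectured that $O(B^2/\epsilon)$ rounds suffice, which is the analogue of (2), and identified the possible growth of the distance to the solutions as the obstacle. They also proved a bound $C/\epsilon$, but with a constant that depends on the dataset.

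On the negative side, Livshitz and Temlyakov [13] showed for least squares that (2) fails in the $\ell_1$ norm if $K$ is an absolute constant. The best construction of this kind [12] uses one new dimension in each step and gives $K\ge cd^{0.63}$. This leaves open whether (2) holds with a constant $K$ depending only on $d$, and if so, how $K$ grows. To our knowledge, no finite upper bound was known. We answer both questions. Write $\exp_3(x)=\exp(\exp(\exp x))$.

**Theorem 1.** *There are absolute constants $c,C,d_0>0$ such that the following hold for all $0<h\le1/L$, however ties are broken in (1).*

*(a) For every norm on $\mathbb R^d$, every convex $L$-smooth $f$, all $x_0,z\in\mathbb R^d$ and all $T\ge1$,*

$$
f(x_T)-f(z)\le \exp_3(Cd)\,\frac{\|x_0-z\|^2}{hT}. \tag{4}
$$

*If $f$ has a minimizer $x^*$, then $\sum_t\|x_{t+1}-x_t\|\le\exp_3(Cd)\|x_0-x^*\|$, and $x_t$ converges to a minimizer.*

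*(b) Let the norm be $\ell_1$ or $\ell_\infty$ and let $d\ge d_0$. There are a convex $L$-smooth $f$, a minimizer $x^*$ and a point $x_0\ne x^*$ such that, for some $T\ge1$,*

$$
f(x_T)-f(x^*)\ge \exp_3(cd)\,\frac{\|x_0-x^*\|^2}{hT}.
$$

Thus, for greedy coordinate descent and sign descent, the best constant in (2) satisfies $\log\log\log K=\Theta(d)$. Composing the $\ell_\infty$ example with the map taking a matrix to its diagonal gives the same lower bound for spectral descent on $d\times d$ matrices, since the diagonals of the iterates then follow sign descent.

The upper bound uses only a sufficient decrease inequality, so it applies beyond (1). Let $M\in[-1,1]^{m\times N}$ be the matrix of margins of $N$ base hypotheses on $m$ examples, and let $\mathcal L(\lambda)=\frac1m\sum_ie^{-(M\lambda)_i}$. AdaBoost starts at $\lambda_0=0$. In each round it selects a coordinate attaining the edge $\delta_t=\|\nabla\log\mathcal L(\lambda_t)\|_\infty$ and moves it downhill by $\operatorname{artanh}\delta_t$. As usual, we assume $\delta_t<1$.

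**Corollary 1.** *If $M$ has rank $d\le m$ and $\|\lambda^*\|_1\le B$, then AdaBoost satisfies $\mathcal L(\lambda_T)\le\mathcal L(\lambda^*)+\exp_3(Cd)B^2/T$ for all $T\geq 1$.*

The convergence of the iterates also appears to be new. For Euclidean gradient flow and gradient descent, finite length follows from the theory of self-contracted curves [10, 14]. That theory extends to all norms [18], but the iterates (1) need not be self-contracted. For general descent methods, finite length is usually derived from a Łojasiewicz-type inequality [1, 3], which convex functions can violate [5]. Indeed, with exact line search the iterates can fail to converge on a smooth convex function [6]. We show that, under the descent conditions of Attouch, Bolte and Svaiter [3], convexity alone is enough. Here and below, $|\cdot|$ is the Euclidean norm.

**Corollary 2.** *Let $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, with a minimizer, and let $f(x_0)<\infty$. Suppose that for some $a,b>0$ and all $t$ there is $w_{t+1}\in\partial f(x_{t+1})$ with*

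$$
f(x_{t+1})+a|x_{t+1}-x_t|^2\le f(x_t),\qquad |w_{t+1}|\le b|x_{t+1}-x_t|.
$$

*Then $\sum_t|x_{t+1}-x_t|<\infty$, and $x_t$ converges to a minimizer.*

These conditions hold, for instance, for cyclic block proximal gradient descent when the smooth part of the objective has a Lipschitz gradient [7].

Finally, we note some limitations. The horizon $T$ in Theorem 1(b) is extremely large, and we have not tried to bring $c$ and $C$ together. The conjecture of [15] asks for an absolute constant, which Corollary 1 does not provide. Our worst-case function is a sum of squared hinges, so it does not show that the constant in Corollary 1 is sharp for the exponential loss.

## 2 Reduction to Nested Half-Spaces

In this section, we reduce our results to three propositions. The common idea is that each gradient of a convex function determines a half-space which contains all later iterates of a descent method.

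### 2.1 The Upper Bound

The upper bound rests on the following geometric statement.

**Proposition 1.** *Let $0<\kappa\le1$ and $\Lambda=(60d/\kappa)^{7^d}$. Let $y_0,\dots,y_n,z\in\mathbb R^d$. Suppose that for each $k<n$ there are a Euclidean unit vector $u_k$ and a positive number $\ell_k\ge|y_{k+1}-y_k|$ such that*

$$
\langle u_k,y_k-y\rangle\ge\kappa\ell_k\qquad\text{for all }y\in\{y_{k+1},\dots,y_n,z\}. \tag{5}
$$

*Then $\sum_{k<n}\ell_k\le\exp\big((17\Lambda)^{d+1}\big)\,|y_0-z|$.*

We prove this in Section 3. Let us check that it implies Theorem 1(a). By smoothness, the iterates (1) satisfy

$$
f(x_t)-f(x_{t+1})\ge\tfrac12\|g_t\|_*\ell_t,\qquad \ell_t=\max\{\|x_{t+1}-x_t\|,\;h\|g_t\|_*\}. \tag{6}
$$

We derive (4) from (6) and convexity alone. By John's ellipsoid theorem, we may choose coordinates in which $|x|\le\|x\|\le\sqrt d\,|x|$, and hence $\|g\|_*\ge|g|/\sqrt d$.

We may assume $f(x_T)>f(z)$, so that $g_t\ne0$ for $t<T$. For $t<T$ and $y\in\{x_{t+1},\dots,x_T,z\}$ we have $f(y)\le f(x_{t+1})$. Therefore

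$$
\langle g_t,x_t-y\rangle\ge f(x_t)-f(x_{t+1})\ge\frac{|g_t|\,\ell_t}{2\sqrt d}.
$$

Proposition 1, with $u_t=g_t/|g_t|$ and $\kappa=1/(2\sqrt d)$, gives $\sum_{t<T}\ell_t\le K_0R$. Here $R=\|x_0-z\|$ and

$$
\log\log K_0=(d+1)\big(\log 17+7^d\log(120d^{3/2})\big)=e^{O(d)}.
$$

Some $t<T$ therefore has $\|g_t\|_*\le K_0R/(hT)$, and

$$
f(x_T)-f(z)\le f(x_t)-f(z)\le\|g_t\|_*\|x_t-z\|\le\frac{K_0(K_0+1)R^2}{hT}.
$$

This is (4). If $z$ is a minimizer, the length bound holds up to the first vanishing gradient, if there is one, after which the iterates are constant. Thus $\sum_t\ell_t\le K_0R$. It follows that $x_t$ converges and $g_t\to0$, so the limit is a minimizer.

### 2.2 Construction of the Worst-Case Function

We prescribe the trajectory first and then fit an instance to it. This technique is used for greedy algorithms in [12, 13] and for smooth convex functions in [6].

A *chain with target $z$* consists of points $y_0,\dots,y_n$, with $n\ge1$, and functionals $u_0,\dots,u_{n-1}$ such that, for every $k<n$,

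$$
\langle u_k,y_k-y_{k+1}\rangle=\|u_k\|_*\|y_k-y_{k+1}\|>0, \tag{7}
$$

$$
\langle u_k,y-y_{k+1}\rangle<0\qquad\text{for all }y\in\{y_{k+2},\dots,y_n,z\}. \tag{8}
$$

In words, each step goes to a nearest point of a half-space, and the interior of this half-space contains the target and the rest of the chain.

**Proposition 2.** *For the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$, with $d\ge d_0$, there is a chain satisfying $\|y_n-z\|\ge\exp_3(cd)\|y_0-z\|$.*

**Proposition 3.** *Suppose that the unit ball is a polytope and $0<h\le1/L$. For every chain there is a convex $L$-smooth $f\ge0$ with $f(z)=0$ such that every run of (1) from $x_0=y_0$ satisfies*

$$
f(x_T)\ge\frac{\|y_n-z\|^2}{512\,hT}\qquad\text{for some }T\ge1.
$$

These are proved in Sections 4 and 5. Since (7) and (8) force $y_0\ne z$, together they give Theorem 1(b).

### 2.3 Proofs of the Corollaries

*Proof of Corollary 1.* Give the column space of $M$ the norm $\|x\|=\min\{\|\lambda\|_1:M\lambda=x\}$. On this space let $f(x)=\log(\frac1m\sum_ie^{-x_i})$, and put $x_t=M\lambda_t$. Then $\|g_t\|_*=\delta_t$, and with $h=1$ we have $\ell_t\le\operatorname{artanh}\delta_t$. AdaBoost satisfies

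$$
\mathcal L(\lambda_{t+1})\le\mathcal L(\lambda_t)\sqrt{1-\delta_t^2}, \tag{9}
$$

see [15, Section 2]. Comparing power series gives $-\log(1-\delta^2)\ge\delta\operatorname{artanh}\delta$, so (6) holds. We apply (4) with $z=M\lambda^*$. Since $\mathcal L(\lambda_T)\le1$,

$$
\mathcal L(\lambda_T)-\mathcal L(\lambda^*)\le\mathcal L(\lambda_T)\big(f(x_T)-f(z)\big)\le\exp_3(Cd)B^2/T.\qquad\square
$$

**Remark.** If $M\neq0$ has entries in $\{-1,0,1\}$, a direct argument gives the much smaller bound $\mathcal L(\lambda_T)-\inf\mathcal L\le2d^{d+2}/T$. This confirms a second conjecture of [15, Section 4], that $2^{O(m\log m)}\epsilon^{-1-o(1)}$ rounds suffice in this case.

To see this, let $G_t=\mathcal L(\lambda_t)-\inf\mathcal L$ and $D_i=e^{-(M\lambda_t)_i}/m$. Since $1-e^{-s}\le\min(1,s)$, we have

$$
G_t\le\max_v\sum_iD_i\min\big(1,(Mv)_i\big).
$$

Restrict $v$ to $d$ linearly independent columns. The resulting linear program has an optimal vertex, at which $v$ solves a nonsingular $d\times d$ subsystem of $Mv=\mathbf 1$. Cramer's rule and Hadamard's inequality give $\|v\|_1\le d^{d/2+1}$, so $G_t\le d^{d/2+1}\delta_t\mathcal L(\lambda_t)$. Now (9) gives $G_{t+1}\le G_t-G_t^2/(2d^{d+2})$, which implies the bound.

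*Proof of Corollary 2.* Let $z$ be a minimizer and $s_t=|x_{t+1}-x_t|$. If some $x_t$ is a minimizer, the sequence is constant from then on. We may therefore assume that all $s_t$ and $w_{t+1}$ are nonzero.

Call $t\ge1$ *long* if $s_t\ge s_{t-1}/2$. If there are finitely many long indices, then $s_t$ decays geometrically. Otherwise, list them as $t_0<t_1<\cdots$ and put

$$
y_k=x_{t_k},\qquad u_k=\frac{w_{t_k}}{|w_{t_k}|},\qquad \ell_k=2s_{t_k}\ge\sum_{t_k\le t<t_{k+1}}s_t .
$$

If $y$ is $z$ or a later iterate, then $\langle u_k,y_k-y\rangle\ge as_{t_k}^2/(bs_{t_k-1})\ge a\ell_k/(4b)$. Proposition 1 gives $\sum_ts_t<\infty$.

In either case $x_t$ converges, and $f(x_t)-f(z)\le|w_t||x_t-z|\to0$. The limit is a minimizer by lower semicontinuity. $\square$

## 3 Proof of Proposition 1

Define the affine functions

$$
a_k(y)=\langle u_k,y-y_k\rangle+\kappa\ell_k .
$$

Condition (5) says that $a_k(z)\le0$ and that $a_k(y_i)\le0$ for $i>k$.

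An *interval* is a set $I$ of consecutive indices in $\{0,\dots,n-1\}$, and we write $\ell(I)=\sum_{k\in I}\ell_k$. Note that

$$
a_k(y_i)\ge-\ell(I)\qquad\text{for all }i,k\in I. \tag{10}
$$

A *cut* of $I$ is a combination $A=\sum_{k\in I}p_ka_k$ with $p_k\ge0$. Its *weight* is $\sum_kp_k$, its gradient is $\nabla A=\sum_kp_ku_k$, and its *depth* is $\max_{i\in I}A(y_i)$.

### 3.1 Existence of Deep Cuts

We show that every interval has a cut whose depth is proportional to $\ell(I)$. We do this by averaging over directions, as in the mean width argument of Manselli and Pucci [14]. In our setting a single step supplies only one useful direction, so we build up sets of useful directions by induction on their dimension.

Set

$$
\eta_0=\frac{\kappa}{60d},\qquad\eta_j=\eta_{j-1}^7,\qquad w_j=1+\sum_{s<j}\eta_s\le2,
$$

so that $\eta_d=1/\Lambda$. The *rank* of $I$ is the smallest $j\in\{0,\dots,d\}$ such that all $u_k$ with $k\in I$ lie within distance $\eta_j$ of a single $j$-dimensional subspace. Passing to a subinterval cannot increase the rank, and only the empty interval has rank $0$.

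Call $I$ *$j$-rich* if it has at least $\eta_j^{1-j}$ cuts, each of weight at most $w_j$ and depth at least $\eta_j\ell(I)$, whose gradients are pairwise at distance at least $\eta_j$. A singleton $\{k\}$ is $0$-rich, because of the cut $a_k$.

**Lemma 1.** *Every interval of rank $j\ge1$ is $j$-rich.*

*Proof.* We use induction on $j$. Let $I$ have rank $j$, let $E$ be a corresponding $j$-dimensional subspace, and let $P$ be the orthogonal projection onto $E$. Write $\eta=\eta_{j-1}$. Let $\mu$ be the uniform probability measure on the cube $[-2,2]^j$ in orthonormal coordinates on $E$. If $A$ is a cut of $I$ of weight at most $2$, then $P\nabla A$ lies in this cube and

$$
|\nabla A-P\nabla A|\le2\eta_j. \tag{11}
$$

*Step 1: Partition.* As long as the remaining part of $I$ has rank $j$, remove its shortest initial interval of rank $j$. Attach whatever is left at the end to the last interval removed. This partitions $I$ into *pieces* of rank $j$.

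Each piece $J$ is the union of a singleton and two possibly empty intervals of rank less than $j$. Hence it has a subinterval $J'$ with $\ell(J')\ge\ell(J)/3$ which is $i$-rich for some $0\le i<j$.

*Step 2: Directions supplied by one piece.* Since $J$ has rank $j$, we can successively choose $k_1,\dots,k_j\in J$ so that $u_{k_s}$ has distance more than $\eta_{s-1}$ from the span of $Pu_{k_1},\dots,Pu_{k_{s-1}}$. Then $Pu_{k_s}$ has distance at least $\eta_{s-1}-\eta_j\ge\eta_{s-1}/2$ from this span. Consequently, the parallelepiped

$$
Q=\Big\{\sum_{s=1}^j\tau_sPu_{k_s}\;:\;0\le\tau_s\le\frac{\eta_i}{6j}\Big\}
$$

has volume at least $(\eta_i/(12j))^j\prod_{s=0}^{j-1}\eta_s$. Its diameter is at most $\eta_i/6$.

Let $A'$ range over the cuts which make $J'$ an $i$-rich interval. By (11), the vectors $P\nabla A'$ are pairwise at distance at least $\eta_i-4\eta_j>\eta_i/6$, so the sets $P\nabla A'+Q$ are disjoint. Let $G_J$ be their union.

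Every $\theta\in G_J$ equals $P\nabla A$ for a cut $A=A'+\sum_s\tau_sa_{k_s}$ of $J$. This cut has weight at most $w_i+\eta_i/6\le w_j$. By (10), its depth is at least

$$
\frac{\eta_i\ell(J)}3-\frac{\eta_i\ell(J)}6\ge\frac{\eta\,\ell(J)}6. \tag{12}
$$

Moreover, $G_J$ lies in the cube, and

$$
\mu(G_J)\ge\eta_i^{1+j-i}\cdot(48j)^{-j}\cdot\prod_{s=0}^{j-1}\eta_s\ge\eta^2\cdot\eta\cdot\eta^2=\eta^5. \tag{13}
$$

For the three factors we used, respectively, that $1+j-i\le2\cdot7^{j-i-1}$, that $48j\le1/\eta_0$ and $j\le7^{j-1}$, and that $\sum_{s<j}7^s\le2\cdot7^{j-1}$.

*Step 3: Adding the depths.* Define

$$
F(\theta)=\sum_{J:\;\theta\in G_J}\frac{\ell(J)}{\ell(I)}\in[0,1].
$$

By (13), $\int F\,d\mu\ge\eta^5$. Hence the set $\Theta=\{F\ge\eta^5/2\}$ satisfies $\mu(\Theta)\ge\eta^5/2$.

Fix $\theta\in\Theta$, and let $J_1,\dots,J_r$ be the pieces with $\theta\in G_{J_s}$, from left to right. Let $A_s$ be the corresponding cut of $J_s$, and let $z_s\in\{y_k:k\in J_s\}$ attain its depth. We have $A_s(z_{s+1})\le0$, because $z_{s+1}$ comes after $J_s$. All of the gradients $\nabla A_s$ project to $\theta$, so (11) gives $|\nabla A_r-\nabla A_s|\le4\eta_j$. Therefore, for $s<r$,

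$$
A_r(z_s)-A_r(z_{s+1})\ge A_s(z_s)-4\eta_j|z_s-z_{s+1}| .
$$

Sum these inequalities and add $A_r(z_r)$. Using (12) and $\sum_s|z_s-z_{s+1}|\le\ell(I)$, we get

$$
A_r(z_1)\ge\sum_{s=1}^rA_s(z_s)-4\eta_j\ell(I)\ge\Big(\frac{\eta^6}{12}-4\eta^7\Big)\ell(I)\ge\eta_j\ell(I),
$$

since $\eta\le1/60$. Thus every $\theta\in\Theta$ is the projected gradient of a cut of $I$ with weight at most $w_j$ and depth at least $\eta_j\ell(I)$.

Finally, take a maximal $\eta_j$-separated subset of $\Theta$. The balls of radius $\eta_j$ around its points cover $\Theta$, and each has $\mu$-measure at most $(\eta_j/2)^j$. The subset therefore has at least $\eta^5\eta_j^{-j}\ge\eta_j^{1-j}$ points. The gradients of the corresponding cuts are $\eta_j$-separated, because their projections are. $\square$

Since weights are at most $2$ and $\eta_j\ge1/\Lambda$, Lemma 1 shows that every nonempty interval $I$ contains indices $i,k$ with

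$$
a_k(y_i)\ge\frac{\ell(I)}{2\Lambda}. \tag{14}
$$

### 3.2 Counting the Scales

Translate so that $z=0$. Since $a_k(0)\le0$, we have $\langle u_k,y\rangle\ge a_k(y)$ for all $y$. Put

$$
S_k=|y_0|+\ell_0+\dots+\ell_{k-1}\ge|y_k|.
$$

By (5), $\kappa\ell_k\le S_k$. Thus $S_0>0$ when $n\ge1$, and $S_{k+1}\le\Lambda S_k$.

Let $t_0=0$, and let $t_s\le n$ be the first index with $S_{t_s}\ge8\Lambda S_{t_{s-1}}$. Suppose that this defines $t_1,\dots,t_N$ but not $t_{N+1}$. Then

$$
S_n\le(8\Lambda^2)^{N+1}S_0. \tag{15}
$$

The interval $I_s=\{t_{s-1},\dots,t_s-1\}$ has $\ell(I_s)\ge S_{t_s}/2$. By (14), it contains indices $i_s,k_s$ with

$$
\langle u_{k_s},y_{i_s}\rangle\ge\frac{S_{t_s}}{4\Lambda}.
$$

On the other hand, if $r<s$ then $i_s>k_r$, and (5) gives

$$
\langle u_{k_r},y_{i_s}\rangle\le\langle u_{k_r},y_{k_r}\rangle\le S_{t_{s-1}}\le\frac{S_{t_s}}{8\Lambda}.
$$

Since $|y_{i_s}|\le S_{t_s}$, it follows that $|u_{k_s}-u_{k_r}|\ge1/(8\Lambda)$. By comparing volumes, there are at most $(1+16\Lambda)^d$ unit vectors with this separation. Thus $N\le(17\Lambda)^d$. As $\log(8\Lambda^2)\le\Lambda$, inequality (15) gives $S_n\le\exp((17\Lambda)^{d+1})S_0$, which proves Proposition 1.

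## 4 Proof of Proposition 2

We first construct a bounded curve of doubly exponential length which enters a sequence of half-spaces transversally and never leaves them. We then turn its length into a triply exponential growth of distance. Finally, we simulate the resulting curve by a chain.

### 4.1 A Long Bounded Curve

Helices were used in [8] to produce long curves under a weaker cone condition. Our curve is a superposition of circular motions in orthogonal planes. Each motion returns only slightly beyond its earlier half-spaces, and the next slower motion compensates for this.

**Lemma 2.** *Let $p\ge1$ and $\tau=2^{2^p}$. There are smooth maps $W,\xi:[0,\tau+1]\to\mathbb R^{2p+1}$ with $\|W\|_1\le3$, $\|W'\|_1\le2$ and $\|\xi\|_1\le3$ such that*

$$
\langle\xi(t),W(t)-W(t+s)\rangle=\phi(s),
$$

*where $\phi(s)>0$ for $s>0$ and $\phi'(0)\ge1/32$.*

*Proof.* For $1\le j\le p$, put

$$
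\alpha_j=\tfrac14\,2^{-2^{j-1}},\qquad\Omega_j=8^{p-j}\alpha_j^2/\alpha_p^2 .
$$

Then $\alpha_1=1/8$, $\alpha_{j+1}=4\alpha_j^2$, $1/\tau=16\alpha_p^2$, and $\Omega_1>\dots>\Omega_p=1$. Identify $\mathbb R^{2p+1}$ with $\mathbb R\times\mathbb C^p$, and define

$$
W_0(t)=-t/\tau,\quad W_j(t)=2^{-j}\Omega_j^{-1}e^{\mathrm i\Omega_jt},\qquad \xi_0(t)=1,\quad \xi_j(t)=2^{-j}(1-\mathrm i\alpha_j)e^{\mathrm i\Omega_jt}.
$$

The norm bounds follow by summing geometric series. A direct calculation gives the stated identity with

$$
\phi(s)=\frac s\tau+\sum_{j=1}^p\frac{\psi_j(\Omega_js)}{4^j\Omega_j},\qquad\psi_j(x)=1-\cos x+\alpha_j\sin x.
$$

In particular, $\phi'(0)\ge\alpha_1/4=1/32$.

We have $\psi_j\ge1-\sqrt{1+\alpha_j^2}\ge-\alpha_j^2/2$ everywhere. On $[0,\pi]$ we have $\psi_j(x)\ge\alpha_j(1-\cos x+\sin x)\ge\alpha_jx/2$.

Fix $s>0$, and let $k$ be the number of indices $j$ with $\Omega_js>\pi$. If $k=0$, all terms of $\phi(s)$ are positive. Otherwise, since the numbers $\alpha_j^2/(4^j\Omega_j)$ double with each $j$, the terms with $j\le k$ sum to at least

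$$
-\frac{\alpha_k^2}{4^k\Omega_k}>-\frac{\alpha_k^2s}{4^k\pi}.
$$

All other terms are positive, and one of them is at least $\alpha_k^2s/(2\cdot4^k)$. This is the term $j=k+1$ if $k<p$, and the term $s/\tau$ if $k=p$. Hence $\phi(s)>0$. $\square$

### 4.2 An Escaping Curve

In $\mathbb R^{2p+2}$, define for $0\le t\le\tau$

$$
Y(t)=e^t\big(1,W(t)\big),\qquad\omega(t)=\big(-\langle\xi(t),W(t)\rangle,\;\xi(t)\big),\qquad Z=\big(1,W(\tau+1)\big).
$$

Then $\langle\omega(t),Y(t')\rangle=-e^{t'}\phi(t'-t)$ for $t'\ge t$, and $\langle\omega(t),Z\rangle=-\phi(\tau+1-t)$. Since $\phi(0)=0$, this gives

$$
\langle\omega(t),Y(t')-Y(t)\rangle<0\quad(t'>t),\qquad\langle\omega(t),Z-Y(t)\rangle<0. \tag{16}
$$

We also have $\|\omega\|_1\le12$, $\|Y'\|_1\le6e^t$ and $\langle\omega,Y'\rangle\le-e^t/32$.

Now let $\|\cdot\|$ be the $\ell_1$ or the $\ell_\infty$ norm. Both it and its dual are bounded by the $\ell_1$ norm. Normalize $\omega$ so that $\|\omega\|_*=1$, and reparametrize by arc length on an interval $[0,S]$. Then $Y$ is $C^1$, $\omega$ is continuous, (16) still holds, and

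$$
\|Y'\|=1,\qquad\langle\omega,Y'\rangle\le-\sigma,\qquad\text{where }\sigma=1/2304.
$$

By uniform continuity of $Y'$ when $t'-t$ is small, and by (16) and compactness otherwise, there is $\beta>0$ such that for all $t\le t'$,

$$
\langle\omega(t),Y(t')-Y(t)\rangle\le-\min\{\sigma(t'-t)/2,\;\beta\},\qquad\langle\omega(t),Z-Y(t)\rangle\le-\beta. \tag{17}
$$

Finally, the endpoints satisfy

$$
\|Y(0)-Z\|\le6,\qquad\|Y(S)-Z\|\ge e^\tau-1. \tag{18}
$$

### 4.3 From the Curve to a Chain

The velocity $Y'$ need not be a steepest descent direction for $\omega$. We correct this by using $q=2/\sigma+2$ copies of $\mathbb R^{2p+2}$ which take turns. We equip $(\mathbb R^{2p+2})^q$ with the same type of norm and write $\overline Y=(Y,\dots,Y)$.

Let $\rho=S/N$ for a large integer $N$, and put

$$
Y_r=Y(r\rho),\qquad\omega_r=\omega(r\rho),\qquad e_r=(Y_r-Y_{r+1})/\rho .
$$

Note that $\|e_r\|\le1$. The chain has target $\overline Z$ and consists of rounds $r=0,\dots,N-1$. Round $r$ leads from $\overline{Y_r}$ to $\overline{Y_{r+1}}$ in $q$ steps, of which the $i$-th is as follows.

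- **The $\ell_1$ norm.** Choose $\zeta_r$ with $\|\zeta_r\|_*=1$ and $\langle\zeta_r,e_r\rangle=\|e_r\|$. Copy $i$ moves by $-\rho e_r$, and the other copies do not move. The functional is $\zeta_r$ on copy $i$ and $\omega_r/2-\zeta_r/(q-1)$ on each other copy.

- **The $\ell_\infty$ norm.** Choose $v_r$ with $\|v_r\|=1$ and $\langle\omega_r,v_r\rangle=1$. Copy $i$ moves by $-\rho\sigma v_r/2$, and each other copy moves by $-\rho(e_r-\sigma v_r/2)/(q-1)$. The functional is $\omega_r$ on copy $i$ and zero on the other copies.

In the first case, the components of the functional on the other copies have dual norm at most $1$. In the second case, the other copies move by at most $\rho(1+\sigma/2)/(q-1)=\rho\sigma/2$. Hence (7) holds in both cases, every functional has dual norm $1$, and every step has length at most $\rho$. Furthermore, a functional $u$ from round $r$ satisfies

$$
\langle u,\overline Y\rangle=\chi\langle\omega_r,Y\rangle\quad\text{for all }Y, \tag{19}
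$$

where $\chi=(q-1)/2$ in the first case and $\chi=1$ in the second.

It remains to verify (8). Fix a step in round $r$, with functional $u$ and endpoint $y^+$, and let $H=6q/\sigma$.

First consider a later step in a round $l\le r+H$. As $\rho\to0$, uniformly in $r$ and $l$, we have

$$
e_l=e_r+o(1),\qquad\omega_l=\omega_r+o(1),\qquad\|e_r\|=1+o(1),\qquad\langle\omega_r,e_l\rangle\ge\sigma-o(1).
$$

In the $\ell_1$ case, the later step therefore decreases $\langle u,\cdot\rangle$ by at least $\rho(1-o(1))$ or $\rho(\frac\sigma2-\frac1{q-1}-o(1))$, according to whether it has the same index $i$ or not. In the $\ell_\infty$ case, the corresponding amounts are $\rho(\frac\sigma2-o(1))$ and $\rho(\frac\sigma2-o(1))/(q-1)$. All four are positive for small $\rho$. So (8) holds up to the end of round $r+H$.

Next let $y$ be a point of a round $l>r+H$. It is within $q\rho$ of $\overline{Y_l}$, and $y^+$ is within $q\rho$ of $\overline{Y_r}$. By (17) and (19),

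$$
\langle u,y-y^+\rangle\le-\min\{3q\rho,\beta\}+2q\rho<0
$$

for small $\rho$. In the same way, $\langle u,\overline Z-y^+\rangle\le-\beta+q\rho<0$.

We have constructed a chain in dimension $q(2p+2)$. By (18), the ratio of its final and initial distances to the target is at least $(\exp(2^{2^p})-1)/6$. Since $q$ is an absolute constant, taking $p=\lfloor d/(2q)\rfloor-1$ and padding with zero coordinates proves Proposition 2.

## 5 Proof of Proposition 3

We first remove the ties in the chain.

**Lemma 3.** *Suppose that the unit ball is a polytope. Every chain can be replaced by a chain with the same endpoints and target in which each functional has a unique maximizer over the unit ball.*

*Proof.* By (7), we can write $y_k-y_{k+1}=\sum_i\lambda_iw_i$, where $\lambda_i>0$ and the $w_i$ are vertices of the unit ball which maximize $u_k$. If $k\ge1$, order them so that $\langle u_{k-1},w_i\rangle$ is nonincreasing. The sum $\sum_i\lambda_i\langle u_{k-1},w_i\rangle$ is positive by (8), and its positive terms come first. Hence all of its nonempty partial sums are positive.

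Replace step $k$ by a block consisting of $N$ repetitions of the steps $-\lambda_1w_1/N,-\lambda_2w_2/N,\dots$, all with functional $u_k$. Then (7) holds, and $\langle u_k,\cdot\rangle$ decreases strictly along block $k$ to the value $\langle u_k,y_{k+1}\rangle$.

By the choice of ordering, $\langle u_k,\cdot\rangle$ is strictly below this value after each step of block $k+1$. Each block $l\ge k+2$ lies within $O(1/N)$ of the segment $[y_l,y_{l+1}]$, so the same is true there for large $N$, by (8). The inequality at $z$ is inherited. Thus we again have a chain.

Finally, to the functional of a step in direction $-w$, add a small positive multiple of a functional whose unique maximizer is $w$. This preserves (7) and the finitely many strict inequalities (8). $\square$

Take a chain as in Lemma 3, with $\|u_k\|_*=1$. Let $v_k$ be the maximizer of $u_k$, so that $y_k-y_{k+1}=\ell_kv_k$ with $\ell_k>0$. By (8),

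$$
\langle u_k,v_{k+1}\rangle>0\qquad(k\le n-2). \tag{20}
$$

The statement of Proposition 3 is invariant under rescaling, so we may assume $\|y_n-z\|=1$. Set $y_{n+1}=z$, and choose $u_n$ with $\|u_n\|_*=\langle u_n,y_n-z\rangle=1$. For $0<\gamma\le1/2$, define

$$
f(x)=\frac L2\sum_{k=0}^n\gamma^{k+1}\big(b_k(x)\big)_+^2,\qquad b_k(x)=\langle u_k,x-y_{k+1}\rangle .
$$

This function is convex, nonnegative and $L$-smooth, and $f(z)=0$. Below, $\gamma$ is sufficiently small, and implied constants depend only on the chain and the norm. Since $hL\le1$, all steps of (1) taken near the chain have length $O(\gamma)$.

### 5.1 The Iterates Follow the Chain

We show by induction on $k\le n-1$ that some iterate $x$ satisfies

$$
x=y_k+O(\sqrt\gamma),\qquad b_j(x)\le0\quad\text{for all }j<k. \tag{21}
$$

For $k=0$ we take $x_0$. Suppose that $x$ satisfies (21), and consider a point $x'=x-\lambda v_k$ with $\lambda\ge0$ and $b_k(x')>0$. It lies within $O(\sqrt\gamma)$ of $[y_k,y_{k+1}]$. Hence $b_j(x')\le0$, by (8) for $j\le k-2$ and by (20) for $j=k-1$. Therefore

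$$
\nabla f(x')=L\gamma^{k+1}\Big(b_k(x')u_k+\gamma\,b_{k+1}(x')_+u_{k+1}+O(\gamma^2)\Big). \tag{22}
$$

If $b_k(x')\ge\sqrt\gamma$, this is a positive multiple of $u_k+O(\sqrt\gamma)$. Its unique maximizer is then $v_k$, because the unit ball is a polytope. So the algorithm moves along $-v_k$, with steps that are $O(\gamma)$ and bounded below for fixed $\gamma$. After finitely many steps it reaches an iterate $x'$ with

$$
x'=y_{k+1}+O(\sqrt\gamma),\qquad0<b_k(x')<\sqrt\gamma,\qquad b_j(x')\le0\quad(j<k). \tag{23}
$$

Now suppose $k\le n-2$. In a neighborhood $U$ of $y_{k+1}$ which does not depend on $\gamma$, we have $b_j<0$ for all $j<k$, and $b_{k+1}\ge\ell_{k+1}/2$. At points of $U$ where $b_k>0$, formula (22) still holds. The gradient there is a positive multiple of $\nu u_k+u'$, where $\nu>0$ and $u'=u_{k+1}+O(\gamma)$ is maximized by $v_{k+1}$. Any maximizer $v$ of the gradient therefore satisfies

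$$
\nu\langle u_k,v-v_{k+1}\rangle\ge\langle u',v_{k+1}-v\rangle\ge0 .
$$

Thus each step decreases $b_k$ by at least $\langle u_k,v_{k+1}\rangle>0$ times its length. The step lengths are bounded below for fixed $\gamma$, since $\langle\nabla f,v_{k+1}\rangle\ge L\gamma^{k+2}\ell_{k+1}/4$ at these points. Starting from (23), the iterates therefore reach $b_k\le0$ after traveling a distance $O(\sqrt\gamma)$, and in particular without leaving $U$. This is (21) for $k+1$.

### 5.2 The Return to the Minimizers Is Slow

Let $t\ge1$ be the time at which (23) is reached for $k=n-1$, and put $\epsilon=L\gamma^{n+1}$. Then $b_n(x_t)=1+O(\sqrt\gamma)$, and

$$
f(x_t)\le\frac\epsilon2\big(1+b_n(x_t)^2\big)\le2\epsilon .
$$

By (6), every step satisfies $\|x_{s+1}-x_s\|^2\le2h(f(x_s)-f(x_{s+1}))$. Let $N=\lfloor1/(64h\epsilon)\rfloor$ and $T=t+N$. The Cauchy–Schwarz inequality gives

$$
\|x_T-x_t\|\le\sqrt{4Nh\epsilon}\le\tfrac14 .
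$$

Hence $b_n(x_T)\ge1/2$. Since $T\ge N+1\ge1/(64h\epsilon)$, we conclude that

$$
f(x_T)\ge\frac\epsilon8\ge\frac1{512\,hT}.
$$

This proves Proposition 3, and with it Theorem 1.

## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
2. Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.
3. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
4. J. Bernstein, L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.
5. J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
6. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.
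7. J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.
8. A. Daniilidis, R. Deville, E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.* 182, 2019.
9. J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29, 2001.
10. C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22, 2021.
11. J. A. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.
12. J. M. Klusowski, J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
13. E. D. Livshitz, V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.* 19, 2003.
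14. P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
15. I. Mukherjee, C. Rudin, R. E. Schapire. The rate of convergence of AdaBoost. *J. Mach. Learn. Res.* 14, 2013. arXiv:1106.6024.
16. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
17. J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.
18. E. Stepanov, Y. Teplitskaya. Self-contracted curves have finite length. *J. London Math. Soc.* 96, 2017.
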